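\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsthm,amssymb,natbib}
\usepackage[margin=27mm]{geometry}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exam}{Example}
\newtheorem{rem}{Remark}
\def\MC{\mathcal{C}}
\def\MN{\mathcal{N}}
\def\MS{\mathcal{S}}
\def\MQ{\mathcal{Q}}
\def\ML{\mathcal{L}}
\def\MP{\mathcal{P}}
\def\MV{\mathcal{V}}
\def\leL{\le_{\mathrm{L}}}
\def\geL{\ge_{\mathrm{L}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rk}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\BRM}{BRM}
\DeclareMathOperator{\ME}{ME}

\title{\Large\textbf{The exact worst-case efficiency of Bayes linear estimators with a convex set of working precision matrices}}
\author{Claude}
\date{Autonomous unpublished manuscript}

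\begin{document}
\maketitle

\begin{abstract}
A Bayes linear estimator can remain optimal when it is computed from a simplified covariance matrix.
We determine how much efficiency such a simplification can guarantee in a full-rank linear model with $n$ observations, $k$ coefficients and an arbitrary positive definite error covariance.
The working precision matrix is chosen from a given convex set, the working prior is free, and efficiency is measured by comparing Bayes risk matrices in the L\"owner ordering.
First, we prove that the worst-case efficiency over all error covariances and all priors, singular ones included, is exactly $\cos^2(\pi/(2\ell))$, where $\ell\in\{1,\ldots,k,\infty\}$ is given by an inertia formula.
Thus only the values $0,1/2,3/4,\ldots,\cos^2(\pi/(2k))$ and $1$ occur.
If the signal-to-noise ratio is at most $\rho$, the value is $\cos^2(\ell^{-1}\arctan\sqrt\rho)$.
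Second, we find the best value for a linear precision structure of each dimension.
For $n\ge2k$ and unrestricted priors, it jumps from $0$ to $1$ when the dimension exceeds $nk-k(k-1)/2$.
Finally, we construct designs and graphical models that realize every intermediate value.
\end{abstract}

\section{Introduction}\label{sec:1}
Our setting is the general linear model
\begin{align*}
y=X\beta+u,\qquad \mathrm{E}[u]=0,\qquad \mathrm{Cov}(u)=\sigma^2\Omega,
\end{align*}
with a known $X\in\mathbb{R}^{n\times k}$ of rank $k<n$ and with $\Omega\in\MS^+(n)$.
We write $\MS^+(m)$ and $\MS^N(m)$ for the positive definite and positive semidefinite matrices of order $m$, $\leL$ for the L\"owner ordering, and $\MC(\cdot)$ and $\MN(\cdot)$ for column and null spaces.
The columns of $Z\in\mathbb{R}^{n\times(n-k)}$ form a basis of $\MC(X)^\perp$.

Let the prior satisfy $\mathrm{E}[\sigma^2]=\gamma$ and $\mathrm{E}[\beta\beta^\top]=\gamma K_1$ with $K_1\in\MS^N(k)$.
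Up to the factor $\gamma$, the Bayes risk matrix of an estimator $Ly$ is
\begin{align*}
\BRM(L)=L\Omega L^\top+(LX-I_k)K_1(LX-I_k)^\top .
\end{align*}
For $\Phi\in\MS^+(n)$ and $K\in\MS^N(k)$, put
\begin{align*}
L(\Phi,K)=KX^\top(\Phi+XKX^\top)^{-1}.
\end{align*}
The Bayes linear estimator (BLE) $L(\Omega,K_1)y$ has the smallest Bayes risk matrix among linear estimators; see \cite{H69}, \cite{R76} and Proposition~2.1 of \cite{M25}.
We denote this matrix by $\BRM_*$.

Much is known about when a wrong covariance matrix gives the right estimator.
\cite{R67} and \cite{K68} answered the question for least squares, and \cite{TK20}, \cite{MT25} and \cite{M26} treated general ridge estimators.
For BLEs, \citet[Theorem~4.2]{M25} proved that
\begin{align}\label{muk}
L(I_n,K_2)=L(\Omega,K_1)\quad\Longleftrightarrow\quad \Omega XK_2=XK_1,
\end{align}
and used this to simplify estimation in mixed-effects and spatial models.
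When equality fails, \cite{BW75} and \cite{K75} bound the loss of least squares in terms of the spectrum of $\Omega$.
\cite{B25} showed that a loss can persist when a quadratic regularizer is tuned optimally.

In these results the working covariance matrix is fixed.
We ask how far the optimality in \eqref{muk} extends when $I_n$ is replaced by a whole family of matrices.
By a \emph{working structure} we mean a nonempty convex set $\MQ\subseteq\MS^+(n)$ of precision matrices.
Since $L(c\Phi,cK)=L(\Phi,K)$ for $c>0$, we assume without loss of generality that $\MQ$ is closed under multiplication by positive scalars.
Examples are the linear structures of \cite{A70}, the graphical models of \cite{D72}, and their versions with sign constraints.

As the optimality of BLE is a statement about matrices, we use the \emph{matrix efficiency}
\begin{align*}
\ME(L)=\max\{c\in[0,1]:\ c\BRM(L)\leL\BRM_*\}.
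\end{align*}
This is the efficiency that $Ly$ guarantees for all linear functions of $\beta$ at once.
For $0<\rho<\infty$, let $\MP_\rho$ be the set of pairs $(\Omega,K_1)\in\MS^+(n)\times\MS^N(k)$ with signal-to-noise ratio at most $\rho$, that is,
\begin{align}\label{snr}
K_1\leL\rho\,(X^\top\Omega^{-1}X)^{-1}.
\end{align}
Let $\MP_\infty$ be the set of all pairs.
The quantity to be determined is
\begin{align}\label{edef}
e_\rho(\MQ)=\inf_{(\Omega,K_1)\in\MP_\rho}\ \sup_{Q\in\MQ,\ K_2\in\MS^N(k)}\ME\bigl(L(Q^{-1},K_2)\bigr).
\end{align}
Here $Q$ and $K_2$ may depend on the true pair.
A loss in \eqref{edef} is therefore due to the structure itself, and not to the way its parameters are fitted.

After the preparations of Section~\ref{sec:2}, we prove in Section~\ref{sec:3} that, for every design and every working structure,
\begin{align*}
e_\rho(\MQ)=\cos^2(\theta/\ell),\qquad \theta=\arctan\sqrt\rho\in(0,\pi/2].
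\end{align*}
The index $\ell\in\{1,\ldots,k,\infty\}$ depends only on $\MQ$ and $\MC(X)$.
If $\ell=\infty$, the structure reproduces every BLE exactly.
If $\ell=1$, its guarantee is $1/(1+\rho)$, which is also the guarantee of the estimator that is identically zero.
Only $k-1$ values lie between these two.
The least favorable priors may be singular, and Corollary~\ref{cor:pd} states what we can prove when they are excluded.

In Section~\ref{sec:4.1}, we find the largest index of a linear structure of each dimension.
In Section~\ref{sec:4.2}, we compute the index in three examples.
For graphical models, the case $\ell=\infty$ is close to the theory of stress matrices \citep{C82}, which \cite{B24} applied to the existence of maximum likelihood estimates.
We indicate the arguments borrowed from that theory where they are used.
We know of no earlier formula for \eqref{edef}.
Section~\ref{sec:5} lists the questions that remain.

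\section{Preliminaries}\label{sec:2}
In this section, we express the risks in a convenient basis and prove two lemmas.

The matrices $M=XKX^\top$ with $K\in\MS^N(k)$ are exactly the matrices $M\in\MS^N(n)$ with $MZ=0$.
Put $M_i=XK_iX^\top$.
Then \eqref{snr} is equivalent to $M_1\leL\rho\Omega$, because $K_1X^\top\Omega^{-1}X$ and $\Omega^{-1}M_1$ have the same nonzero eigenvalues.
With $H=XL$, define
\begin{align}
R(L)&=X\BRM(L)X^\top=H\Omega H^\top+(I_n-H)M_1(I_n-H)^\top,\label{RL}\\
R_*&=X\BRM_*X^\top=M_1-M_1(\Omega+M_1)^{-1}M_1.\label{Rstar}
\end{align}
Since $X$ has full column rank, $c\BRM(L)\leL\BRM_*$ if and only if $cR(L)\leL R_*$.
For a nonsingular $W\in\mathbb{R}^{n\times n}$, the matrix $W^\top R_*W$ is obtained from \eqref{Rstar} by substituting $W^\top\Omega W$ and $W^\top M_1W$ for $\Omega$ and $M_1$.
Similarly,
\begin{align}\label{cong}
W^\top XL(\Phi,K_2)=(W^\top M_2W)(W^\top\Phi W+W^\top M_2W)^{-1}W^\top .
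\end{align}

For a symmetric matrix $E$, let $p(E)$ and $q(E)$ be the numbers of its positive and negative eigenvalues.
We call $E$ nonnegative on a subspace if $w^\top Ew\ge0$ there, and positive if the inequality is strict for $w\ne0$.
The first lemma is standard.

\begin{lem}\label{lem:inertia}
Let $E$ be nonnegative on a subspace $\mathcal{U}\subseteq\mathbb{R}^n$.\\
(i) $E$ is nonnegative on some subspace $\MV\supseteq\mathcal{U}$ of codimension $q(E)$.
If $E$ is nonsingular and positive on $\mathcal{U}$, then $\MV$ can be chosen so that $E$ is positive on it.\\
(ii) $\dim(E\,\mathcal{U})\le p(E)$.
\end{lem}
\begin{proof}
Take coordinates $(x_+,x_-,x_0)$ in which the quadratic form is $\|x_+\|^2-\|x_-\|^2$.
On $\mathcal{U}$ we have $\|x_-\|\le\|x_+\|$, so $x_-=Tx_+$ for a linear contraction $T$ defined on the set of components $x_+$ of vectors in $\mathcal{U}$.
Extend $T$ by zero on the orthogonal complement of that set, and let $\MV=\{x:x_-=Tx_+\}$.
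Under the additional assumption, there is no component $x_0$ and $\|T\|<1$.
This proves (i).
Since $\MV$ contains $\MN(E)$ and has dimension $p(E)+\dim\MN(E)$, (ii) follows.
\end{proof}

The second lemma supplies the constant in both directions of the main theorem.
Let $m\ge1$ be an integer and let $0<\delta<\pi/(2m)$.
For $j=0,\ldots,m$, put
\begin{align}\label{nodes}
a_j=\sin^2(j\delta),\qquad t_j=\frac{\sin(j\delta)\sin((j+1)\delta)}{\cos\delta},
\end{align}
and define
\begin{align}\label{gdef}
g(a,b)=b^2(1-a)+(1-b)^2a-\frac{a(1-a)}{\cos^2\delta}=(b-a)^2-a(1-a)\tan^2\delta .
\end{align}
In a scalar problem with signal variance $a$ and noise variance $1-a$, the inequality $g(a,b)\le0$ says that the shrinkage factor $b$ has efficiency at least $\cos^2\delta$.
Minimax risk ratios of this kind were studied by \cite{EM05}.

\begin{lem}\label{lem:scalar}
We have $0=t_0<t_1<\cdots<t_m$ and $t_{m-1}<1$. Moreover, the following statements hold.\\
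(i) If $0\le j\le m-1$ and $a_j\le a\le a_{j+1}$, then $g(a,t_j)\le0$.\\
(ii) Let $u_j=(t_j-t_{j-1})^{1/2}$ and $1\le r\le m$.
If $\sum_{j=1}^ru_jx_j=0$, then
\begin{align*}
\sum_{j=1}^rg(a_j,b)x_j^2\ge0\quad\text{for every }b\in\mathbb{R}.
\end{align*}
\end{lem}
\begin{proof}
For $1\le j\le m$, the addition formula gives
\begin{align*}
t_j=a_j+\sqrt{a_j(1-a_j)}\,\tan\delta,\qquad t_{j-1}=a_j-\sqrt{a_j(1-a_j)}\,\tan\delta .
\end{align*}
Hence $t_{j-1}<a_j<t_j$, which proves the first assertion, and
\begin{align*}
g(a_j,b)=(b-t_{j-1})(b-t_j).
\end{align*}
(i) The function $g(\cdot,t_j)$ is convex and vanishes at $a_j$ and $a_{j+1}$.\\
(ii) Write $g_j=g(a_j,b)$.
All $g_j$ are nonnegative unless $t_{i-1}<b<t_i$ for some $i\le r$.
In that case $g_i<0$, the other $g_j$ are positive, and
\begin{align*}
\sum_{j=1}^r\frac{u_j^2}{g_j}=\sum_{j=1}^r\Bigl(\frac1{b-t_j}-\frac1{b-t_{j-1}}\Bigr)=\frac1{b-t_r}-\frac1{b-t_0}<0 .
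\end{align*}
By the Cauchy--Schwarz inequality,
\begin{align*}
u_i^2x_i^2=\Bigl(\sum_{j\ne i}u_jx_j\Bigr)^2
\le\Bigl(\sum_{j\ne i}\frac{u_j^2}{g_j}\Bigr)\sum_{j\ne i}g_jx_j^2
\le\frac{u_i^2}{|g_i|}\sum_{j\ne i}g_jx_j^2 .
\end{align*}
Multiplying by $|g_i|/u_i^2$ gives the claim.
\end{proof}

\section{Worst-case efficiency of a working structure}\label{sec:3}
In this section, we define the index and evaluate \eqref{edef}.

\begin{defn}\label{def:index}
An \emph{obstruction} for $\MQ$ is a symmetric $n\times n$ matrix $E$ such that
\begin{align*}
p(E)\ge1,\qquad Z^\top EZ\geL0,\qquad \tr(QE)\le0\ \text{ for all }Q\in\MQ .
\end{align*}
The \emph{index} of $\MQ$ is
\begin{align*}
\ell=\min\bigl\{\lceil q(E)/p(E)\rceil:\ E\text{ is an obstruction for }\MQ\bigr\},
\end{align*}
with $\ell=\infty$ if there is no obstruction.
\end{defn}

For an obstruction, the trace condition gives $q(E)\ge1$, and the condition on $Z^\top EZ$ gives $q(E)\le k$.
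Hence $\ell\in\{1,\ldots,k,\infty\}$.

We first show that a structure of index $\ell$ reproduces every estimator that uses at most $\ell$ distinct shrinkage factors, counting the factor zero.

\begin{lem}\label{lem:rep}
Let $W=(W_0\ \cdots\ W_{m-1})$ be a nonsingular $n\times n$ matrix with $m\le\ell$ blocks of columns, and suppose that $\MC(Z)\subseteq\MC(W_0)$.
Let $b_0=0$ and $b_1,\ldots,b_{m-1}\in[0,1)$.
Then there are $Q\in\MQ$ and $K_2\in\MS^N(k)$ such that
\begin{align*}
W_j^\top XL(Q^{-1},K_2)=b_jW_j^\top,\qquad j=0,\ldots,m-1 .
\end{align*}
\end{lem}
\begin{proof}
Let $\mathcal{B}$ be the convex cone of matrices $\sum_jW_jC_jW_j^\top$ in which every $C_j$ is positive definite.
Suppose that $\mathcal{B}\cap\MQ=\emptyset$.
By separation of convex cones, there is a symmetric $E\ne0$ with
\begin{align*}
\tr(QE)\le0\le\tr(PE)\qquad(Q\in\MQ,\ P\in\mathcal{B}).
\end{align*}
The second inequality implies $W_j^\top EW_j\geL0$ for every $j$.
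In particular $Z^\top EZ\geL0$.
By Lemma~\ref{lem:inertia}-(ii),
\begin{align*}
0<p(E)+q(E)=\rk(EW)\le\sum_j\rk(EW_j)\le m\,p(E).
\end{align*}
Thus $E$ is an obstruction with $\lceil q(E)/p(E)\rceil\le m-1<\ell$, which is impossible.

Hence some $Q=\sum_jW_jC_jW_j^\top\in\mathcal{B}$ lies in $\MQ$, and $W^\top Q^{-1}W=\bigoplus_jC_j^{-1}$.
Define $M_2\in\MS^N(n)$ by
\begin{align*}
W^\top M_2W=\bigoplus_j\frac{b_j}{1-b_j}\,C_j^{-1}.
\end{align*}
Since $b_0=0$, we have $M_2W_0=0$ and so $M_2Z=0$.
Therefore $M_2=XK_2X^\top$ for some $K_2\in\MS^N(k)$, and \eqref{cong} gives the claim.
\end{proof}

Next, we turn an obstruction into a pair $(\Omega,K_1)$ on which every estimator from the structure loses efficiency.

\begin{lem}\label{lem:bad}
Let $E$ be an obstruction that is nonnegative on a subspace $\MV\supseteq\MC(Z)$ of codimension $r\ge1$.
Let $m$ be an integer with $r\le m\,p(E)$, and let $\lambda>1$ satisfy $\lambda\cos^2(\theta/m)<1$.
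Then there is $(\Omega,K_1)\in\MP_\rho$ with $\rk(K_1)=r$ such that
\begin{align}\label{bad}
\ME\bigl(L(Q^{-1},K_2)\bigr)<1/\lambda\quad\text{for all }Q\in\MQ,\ K_2\in\MS^N(k).
\end{align}
If $E$ is positive on $\MV$, then \eqref{bad} also holds for some pair in $\MP_\rho$ with $K_1\in\MS^+(k)$.
\end{lem}
\begin{proof}
Choose $0<\delta<\theta/m$ with $\lambda\cos^2\delta<1$, and use the notation of Lemma~\ref{lem:scalar}.

\emph{Step 1: an $r$-dimensional problem.}
Let $s=\lceil r/m\rceil$, so that $s\le\min\{p(E),r\}$.
Write $r=r_1+\cdots+r_s$ with $1\le r_i\le m$, and put
\begin{align*}
A&=\bigoplus_{i=1}^s\diag(a_1,\ldots,a_{r_i}),\qquad
U=\bigoplus_{i=1}^s(u_1,\ldots,u_{r_i})^\top\in\mathbb{R}^{r\times s},\\
G(b)&=b^2(I_r-A)+(1-b)^2A-\lambda A(I_r-A).
\end{align*}
The matrix $G(b)$ is diagonal, and its entries are strictly larger than the corresponding $g(a_j,b)$.
By Lemma~\ref{lem:scalar}-(ii), $G(b)$ is positive on $\MN(U^\top)$ for every $b$.

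As in Finsler's lemma, there is $c>0$ such that $G(b)+cUU^\top\in\MS^+(r)$ for all $b\in[0,1]$.
Otherwise there would be unit vectors $x_\nu$ and numbers $b_\nu\in[0,1]$ with $x_\nu^\top G(b_\nu)x_\nu+\nu\|U^\top x_\nu\|^2\le0$ for $\nu=1,2,\ldots$.
A limit point $(x,b)$ would then satisfy $U^\top x=0$ and $x^\top G(b)x\le0$, a contradiction.
By compactness, for small $\eta>0$ the matrix $F=cUU^\top-\eta I_r$ satisfies
\begin{align}\label{GF}
G(b)+F\geL\eta I_r\qquad(0\le b\le1),
\end{align}
and it has $s$ positive and $r-s$ negative eigenvalues.
Also, $g(a_j,0)=t_{j-1}t_j\ge0$, so there is $b_*\in(0,1)$ such that
\begin{align}\label{Gsmall}
G(b)\in\MS^+(r)\qquad(0\le b\le b_*).
\end{align}

\emph{Step 2: a basis adapted to $E$.}
Let the columns of $V$ form a basis of $\MV$.
Consider the $n\times r$ matrices $Y_0$ for which the leading $s\times s$ block of $Y_0^\top EY_0$ is positive definite.
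They form a nonempty open set, so we can choose one with $(V\ Y_0)$ nonsingular.
After a change of basis in $\MC(Y_0)$, we may assume that $Y_0^\top EY_0=I_s\oplus J$, where $J$ is diagonal with entries in $\{-1,0,1\}$.
By Sylvester's law of inertia, $F=C^\top(I_s\oplus-I_{r-s})C$ for a nonsingular $C$.
Put $Y=Y_0C$.
Then $T=(V\ Y)$ is nonsingular and $Y^\top EY\geL F$.

\emph{Step 3: the true pair.}
For $\tau>0$, define $\Omega$ and $M_1$ by
\begin{align*}
T^\top\Omega T=\tau I_{n-r}\oplus(I_r-A),\qquad T^\top M_1T=0\oplus A .
\end{align*}
Since $M_1Z=0$, we have $M_1=XK_1X^\top$ with $K_1\in\MS^N(k)$ of rank $r$.
Moreover, $M_1\leL\tan^2(m\delta)\,\Omega$ and $\tan^2(m\delta)<\rho$, so $(\Omega,K_1)\in\MP_\rho$.
Let
\begin{align*}
D(b)=b^2\Omega+(1-b)^2M_1-\lambda R_* .
\end{align*}
By \eqref{Rstar}, $T^\top D(b)T=\tau b^2I_{n-r}\oplus G(b)$.
For $b\in[b_*,1]$, it follows from \eqref{GF} that
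\begin{align*}
T^\top(D(b)+E)T\geL
\begin{pmatrix}\tau b_*^2I_{n-r}&V^\top EY\\ Y^\top EV&\eta I_r\end{pmatrix}.
\end{align*}
Fix $\tau$ so large that the right-hand side is positive definite.
Then, for all $b\in[0,1]$ and $w\ne0$,
\begin{align}\label{key}
w^\top D(b)w\le0\quad\Longrightarrow\quad w\in\MV\ \text{ or }\ w^\top Ew>0 .
\end{align}
Indeed, the first alternative holds for $b\le b_*$ by \eqref{Gsmall}, and the second holds for $b\ge b_*$ by the choice of $\tau$.

\emph{Step 4: every working estimator fails.}
Let $Q\in\MQ$, $K_2\in\MS^N(k)$ and $L=L(Q^{-1},K_2)$.
Choose $W=(w_1\ \cdots\ w_n)$ such that $W^\top Q^{-1}W=I_n$ and $W^\top M_2W$ is diagonal.
Then $Q=\sum_iw_iw_i^\top$, and \eqref{cong} gives $w_i^\top XL=b_iw_i^\top$ for some $b_i\in[0,1)$.
By \eqref{RL},
\begin{align*}
w_i^\top(R(L)-\lambda R_*)w_i=w_i^\top D(b_i)w_i .
\end{align*}
Suppose that $R(L)\leL\lambda R_*$.
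Then \eqref{key} gives $w_i^\top Ew_i\ge0$ for all $i$, with strict inequality when $w_i\notin\MV$.
Since the $w_i$ span $\mathbb{R}^n$ and $\MV\ne\mathbb{R}^n$, we obtain
\begin{align*}
\tr(QE)=\sum_iw_i^\top Ew_i>0 .
\end{align*}
This contradicts Definition~\ref{def:index} and proves \eqref{bad}.

Finally, suppose that $E$ is positive on $\MV$.
By \eqref{key}, $\max\{w^\top D(b)w,\,w^\top Ew\}$ is positive on the compact set $\{(b,w):0\le b\le1,\ \|w\|=1\}$.
It stays positive when $K_1$ is replaced by $K_1+\varepsilon I_k$ with small $\varepsilon>0$, and the new pair still lies in $\MP_\rho$.
Step~4 applies to that pair.
\end{proof}

The two lemmas give matching bounds.
We use the convention $\theta/\infty=0$.

\begin{thm}\label{thm:main}
Let $\MQ$ be a working structure of index $\ell$.
For every $0<\rho\le\infty$,
\begin{align*}
e_\rho(\MQ)=\cos^2(\theta/\ell),\qquad\theta=\arctan\sqrt\rho .
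\end{align*}
Moreover, $\ell=\infty$ if and only if, for every $(\Omega,K_1)\in\MP_\infty$, there are $Q\in\MQ$ and $K_2\in\MS^N(k)$ with $L(Q^{-1},K_2)=L(\Omega,K_1)$.
\end{thm}
\begin{proof}
We begin with the lower bound.
Since every pair belongs to $\MP_\rho$ for some finite $\rho$, we may assume that $\rho<\infty$.
Given $(\Omega,K_1)\in\MP_\rho$, choose $W=(w_1\ \cdots\ w_n)$ with
\begin{align*}
W^\top(\Omega+M_1)W=I_n,\qquad W^\top M_1W=\diag(\alpha_1,\ldots,\alpha_n).
\end{align*}
Then $0\le\alpha_i\le\rho/(1+\rho)=\sin^2\theta$.
The $w_i$ with $\alpha_i=0$ span $\MN(M_1)\supseteq\MC(Z)$, and $w_i^\top XL(\Omega,K_1)=\alpha_iw_i^\top$ by \eqref{cong}.

If $\ell=\infty$, group the $w_i$ by the value of $\alpha_i$ and apply Lemma~\ref{lem:rep} with these values as factors.
We obtain $L(Q^{-1},K_2)=L(\Omega,K_1)$, and hence $e_\rho(\MQ)=1$.

If $\ell<\infty$, take $m=\ell$ and $\delta=\theta/\ell$ in \eqref{nodes}.
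For each $i$, choose $j(i)\in\{0,\ldots,\ell-1\}$ with $a_{j(i)}\le\alpha_i\le a_{j(i)+1}$, and group the $w_i$ by $j(i)$.
Note that $j(i)=0$ when $\alpha_i=0$.
Lemma~\ref{lem:rep} yields $L=L(Q^{-1},K_2)$ with $w_i^\top XL=t_{j(i)}w_i^\top$ for all $i$.
By \eqref{RL}, \eqref{Rstar}, \eqref{gdef} and Lemma~\ref{lem:scalar}-(i),
\begin{align*}
W^\top\Bigl(R(L)-\frac{R_*}{\cos^2\delta}\Bigr)W=\diag\bigl(g(\alpha_i,t_{j(i)})\bigr)_{i=1}^n\leL0 .
\end{align*}
Thus $\ME(L)\ge\cos^2(\theta/\ell)$.

For the upper bound, let $0<\rho\le\infty$ and $\ell<\infty$, and let $E$ attain the minimum in Definition~\ref{def:index}.
By Lemma~\ref{lem:inertia}-(i), $E$ is nonnegative on some $\MV\supseteq\MC(Z)$ of codimension $q(E)$, where $1\le q(E)\le\ell\,p(E)$.
Lemma~\ref{lem:bad} with $m=\ell$ gives $e_\rho(\MQ)\le1/\lambda$ whenever $\cos^2(\theta/\ell)<1/\lambda<1$.
Hence $e_\rho(\MQ)\le\cos^2(\theta/\ell)<1$.
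This also shows that some BLE is not reproduced when $\ell<\infty$.
\end{proof}

\begin{rem}\label{rem:all}
(i) For every $X$, each index in $\{1,\ldots,k\}$ occurs.
Let $X_1$ consist of $\ell$ columns of $X$, let $0\ne z\in\MC(Z)$, and put $E=zz^\top-X_1X_1^\top$.
Then $p(E)=1$ and $q(E)=\ell$.
By Lemma~\ref{lem:lin} below, the structure $\{Q\in\MS^+(n):\tr(QE)=0\}$ has index $\ell$.\\
(ii) The proof describes a rule that is optimal in the worst case: round the shrinkage factors of the true BLE to the $\ell$ levels $t_0,\ldots,t_{\ell-1}$.
\end{rem}

The prior used for the upper bound has rank $q(E)$, which may be less than $k$.
Let $e_\rho^+(\MQ)$ denote \eqref{edef} with the infimum restricted to $K_1\in\MS^+(k)$.

\begin{cor}\label{cor:pd}
Let $\MQ$ have finite index $\ell$.\\
(i) For every obstruction $E$,
\begin{align*}
\cos^2(\theta/\ell)\le e_\rho^+(\MQ)\le\cos^2\frac{\theta}{\lceil k/p(E)\rceil}\le\cos^2(\theta/k).
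\end{align*}
(ii) If the index is attained by a nonsingular obstruction $E$ with $Z^\top EZ\in\MS^+(n-k)$, then $e_\rho^+(\MQ)=\cos^2(\theta/\ell)$.
\end{cor}
\begin{proof}
Clearly $e_\rho^+(\MQ)\ge e_\rho(\MQ)$.
For (i), apply Lemma~\ref{lem:bad} with $\MV=\MC(Z)$, $r=k$ and $m=\lceil k/p(E)\rceil$.
For (ii), Lemma~\ref{lem:inertia}-(i) gives a subspace $\MV\supseteq\MC(Z)$ of codimension $q(E)$ on which $E$ is positive, and the last assertion of Lemma~\ref{lem:bad} applies with $m=\ell$.
\end{proof}

\begin{rem}
(i) Even with nonsingular priors there is a gap: a working structure either reproduces every BLE, or has $e_\rho^+(\MQ)\le\cos^2(\theta/k)$.
By Remark~\ref{rem:all}-(i), this constant is sharp for every $X$.\\
(ii) The Bayes risk efficiency of \citet[Definition~4.4]{M25} is the trace ratio $\tr\BRM_*/\tr\BRM(L)$.
For $K_1\ne0$ it is at least $\ME(L)$, so our lower bound applies to it.
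We do not claim the upper bound for the trace ratio in general.
It does hold when $\rho=\infty$ and some obstruction has $p(E)\ge k$.
In that case, take $\MV=\MC(Z)$ and $m=1$ in Lemma~\ref{lem:bad}.
Then $A$ and $F$ are multiples of $I_k$, and $Y$ can be taken as a multiple of a fixed $Y_0$.
Hence $\BRM_*$ is a multiple of a positive definite matrix that does not depend on $\lambda$, and the trace ratio is $O(1/\lambda)$ uniformly in $Q$ and $K_2$.
\end{rem}

\section{Structures with few parameters or sparse precision matrices}\label{sec:4}
\subsection{Theoretical results}\label{sec:4.1}
In this subsection, we determine how many parameters a linear structure needs.
A \emph{linear structure of dimension $d$} is a nonempty set $\MQ=\ML\cap\MS^+(n)$, where $\ML$ is a $d$-dimensional space of symmetric matrices.
We write $\ML^\perp$ for its orthogonal complement among symmetric matrices under the trace inner product.

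\begin{lem}\label{lem:lin}
The index of a linear structure is the minimum of $\lceil q(E)/p(E)\rceil$ over all nonzero $E\in\ML^\perp$ with $Z^\top EZ\geL0$.
It is infinite if there is no such $E$.
\end{lem}
\begin{proof}
Since $\ML$ contains a positive definite matrix, every nonzero element of $\ML^\perp$ is indefinite.
Hence each $E$ in the statement is an obstruction.
It also follows that $\ML^\perp\cap\MS^N(n)=\{0\}$, so the cone $\ML^\perp-\MS^N(n)$ is closed.
Its polar cone is $\ML\cap\MS^N(n)$, the closure of $\MQ$.
By the bipolar theorem, every obstruction $E'$ therefore satisfies $E'\leL E$ for some $E\in\ML^\perp$.
This $E$ has $Z^\top EZ\geL0$, $p(E)\ge p(E')\ge1$ and $q(E)\le q(E')$.
\end{proof}

\begin{thm}\label{thm:dim}
Let $d_0=nk-k(k-1)/2$ and $1\le d\le n(n+1)/2$.
For every $X$ and every $0<\rho\le\infty$, the maximum of $e_\rho(\MQ)$ over linear structures of dimension $d$ is
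\begin{align*}
\begin{cases}
1/(1+\rho)&\text{if }d<d_0,\\[2pt]
\cos^2\bigl(\theta/\lceil k/(n-k)\rceil\bigr)&\text{if }d=d_0,\\[2pt]
1&\text{if }d>d_0.
\end{cases}
\end{align*}
In particular, if $n\ge2k$ and $\rho=\infty$, the maximum is $0$ for $d\le d_0$ and $1$ for $d>d_0$.
\end{thm}
\begin{proof}
By Theorem~\ref{thm:main}, it suffices to show that the largest index is $1$, $\lceil k/(n-k)\rceil$ and $\infty$ in the three cases.
Consider the linear map $E\mapsto Z^\top EZ$ on $\ML^\perp$, and note that
\begin{align*}
\dim\ML^\perp=\frac{(n-k)(n-k+1)}2+d_0-d .
\end{align*}
If the map has a nonzero $E$ in its kernel, then both $E$ and $-E$ are obstructions.
One of them has $q\le p$, so the index is $1$.
This always happens when $d<d_0$.
If $d=d_0$ and the kernel is trivial, the map is onto, and some $E\in\ML^\perp$ has $Z^\top EZ=I_{n-k}$.
Then $p(E)\ge n-k$ and $q(E)\le k$, so the index is at most $\lceil k/(n-k)\rceil$.

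To attain these values, use orthonormal coordinates in which the first $k$ basis vectors span $\MC(X)$, and partition matrices accordingly.
The space
\begin{align*}
\ML_0=\{Q:\ Q_{22}=(\tr Q_{11})I_{n-k}\}
\end{align*}
has dimension $d_0$ and contains a positive definite matrix.
Its orthogonal complement consists of the matrices $(-\tr S)I_k\oplus S$ with $S$ symmetric.
For $0\ne S\geL0$, such a matrix has $q=k$ and $p=\rk S$.
By Lemma~\ref{lem:lin}, the index is $\lceil k/(n-k)\rceil$.

The space $\ML_1=\{Q:\ Q_{22}\text{ is a multiple of }I_{n-k}\}$ has dimension $d_0+1$.
Its orthogonal complement consists of the matrices $0\oplus S$ with $\tr S=0$, and no nonzero such $S$ is positive semidefinite.
Hence $\ML_1$ and every space containing it have infinite index.
\end{proof}

\begin{rem}
(i) With fewer than $d_0$ linear parameters, no choice of structure, working matrix and working prior has a better worst-case matrix efficiency than the zero estimator.
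This statement uses singular priors.
By Corollary~\ref{cor:pd}, more than $d_0$ parameters are still needed for efficiency $1$ when only nonsingular priors are considered.\\
(ii) A graphical model of dimension $d_0+1$ has $(k-1)n-k(k-1)/2+1$ edges.
For $k\ge2$, this is the known lower bound on the number of edges of a generic universally rigid framework in $\mathbb{R}^{k-1}$; see \cite{KM14}.
\end{rem}

\subsection{Applications}\label{sec:4.2}
In this subsection, we compute the index of some concrete structures.
The \emph{graphical structure} of a graph on $\{1,\ldots,n\}$ consists of all $Q\in\MS^+(n)$ with $Q_{ij}=0$ for distinct nonadjacent $i$ and $j$.
Then $\ML^\perp$ consists of the symmetric matrices that vanish on the diagonal and on the edges.

\begin{exam}[\textbf{Antedependence models \citep{G62}}]
The antedependence structure of order $h$ requires $Q_{ij}=0$ for $|i-j|>h$.
We show that its index is $1$ for $h<k$ and every $X$, and that it is $\infty$ for $h\ge k$ if any $k$ consecutive rows of $X$ are linearly independent.
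The two arguments are analogues of the reflection argument of \cite{H92} and of the stress construction of \cite{ATY13}.

Suppose that deleting at most $k-1$ vertices of a graph leaves two nonempty vertex sets with no edge between them.
For $h<k$, this is achieved by deleting the vertices $2,\ldots,k$.
Take $0\ne x\in\MC(X)$ that vanishes on the deleted vertices, and split it as $x=x_1+x_2$ along the two sets, labeled so that $x_1\ne0$.
If $x_2\ne0$, put $E=-(x_1x_2^\top+x_2x_1^\top)$.
Since $Z^\top x_2=-Z^\top x_1$, we have $Z^\top EZ\geL0$.
If $x_2=0$, use the same formula with any nonzero vector supported on the second set in place of $x_2$, which gives $Z^\top EZ=0$.
In both cases $E\in\ML^\perp$ and $p(E)=q(E)=1$, so the index is $1$.

Now let $h\ge k$.
For $i=1,\ldots,n-k$, there is a nonzero $z_i\in\MC(Z)$ supported on $\{i,\ldots,i+k\}$.
By the assumption on $X$, its entries at $i$ and $i+k$ are nonzero.
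Let $E\in\ML^\perp$ satisfy $Z^\top EZ\geL0$.
Since $z_i^\top Ez_i=0$, semidefiniteness gives $z_i^\top Ez_j=0$ for all $i$ and $j$.
If $E\ne0$, take a nonzero entry $E_{i,j+k}$ with $j>i$ and $j-i$ as small as possible.
Then $z_i^\top Ez_j=(z_i)_iE_{i,j+k}(z_j)_{j+k}\ne0$, a contradiction.
By Lemma~\ref{lem:lin}, the index is infinite.
\end{exam}

\begin{exam}[\textbf{Precision matrices of bounded factor width \citep{B05}}]
For $1\le r\le n$, let $\MQ_r$ consist of the positive definite sums of matrices $vv^\top$ in which each $v$ has at most $r$ nonzero entries.
Thus the working sum of squares is built from linear forms that each involve at most $r$ observations.
This structure is convex, but in general not linear.
We claim that its index is $\infty$ for $r>k$.
We also claim that, if $r\le k$ and any $r$ rows of $X$ are linearly independent, then
\begin{align}\label{fw}
e_\rho(\MQ_r)=e_\rho^+(\MQ_r)=\cos^2\frac{\theta}{\lceil r/(n-r)\rceil}.
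\end{align}

The trace condition in Definition~\ref{def:index} says that all principal submatrices of $-E$ of order $r$ are positive semidefinite.
Hence an obstruction has $p(E)\le n-r$.
Take a smallest principal submatrix of $-E$ that is not positive semidefinite.
Its order is at least $r+1$, and its determinant is negative because all its proper principal minors are nonnegative.
By interlacing, all but one of its eigenvalues are positive.
Therefore $q(E)\ge r$.
For $r>k$ this is impossible, and for $r\le k$ it gives $\ell\ge\lceil r/(n-r)\rceil$.

Conversely, under the assumption on $X$, any $r$ rows of $X_1=XC$ are linearly independent for almost every $C\in\mathbb{R}^{k\times r}$.
For small $\varepsilon>0$, the matrix $E=\varepsilon I_n-X_1X_1^\top$ is then an obstruction with $p(E)=n-r$, $q(E)=r$ and $Z^\top EZ\in\MS^+(n-k)$.
Theorem~\ref{thm:main} and Corollary~\ref{cor:pd}-(ii) give \eqref{fw}.
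\end{exam}

The last example shows that zeros in the precision matrix alone can produce every intermediate value.

\begin{exam}[\textbf{Graphical models of every finite index}]
Fix $\ell\ge2$.
By \cite{W75}, for infinitely many $m$ there is a family of $(\ell+1)$-element subsets of $\{1,\ldots,m\}$, called blocks, such that each pair of points lies in exactly one block.
There are $\nu=m(m-1)/(\ell(\ell+1))$ blocks, and we choose $m$ so that $\nu>(\ell-2)m$.

Let $f_0,\ldots,f_m$ be the standard basis of $\mathbb{R}^{m+1}$.
The Helmert vectors
\begin{align*}
h_0=\frac{f_1+\cdots+f_m}{\sqrt m},\qquad
h_j=\frac{f_1+\cdots+f_j-jf_{j+1}}{\sqrt{j(j+1)}}\quad(1\le j\le m-1)
\end{align*}
form an orthonormal basis of the span of $f_1,\ldots,f_m$.
Put $\tilde h_1=h_1+f_0$ and $\tilde h_j=h_j$ for $j\ge2$.
We specify the rows of $Z$ in $\nu+m$ groups:
\begin{enumerate}
\item for each block, the $\ell+1$ vectors $f_i$ with $i$ in that block;
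\item for each $j=1,\ldots,m-1$, the two vectors $\tilde h_j+h_0$ and $(\tilde h_j-h_0)/2$;
\item the two vectors $f_0$ and $-h_1$.
\end{enumerate}
Then $Z$ has $n=(\ell+1)\nu+2m$ rows and rank $m+1$.
Let the columns of $X$ form a basis of $\MC(Z)^\perp$.
We require $Q_{ij}=0$ exactly when $i$ and $j$ are distinct rows in the same group.

An element $E\in\ML^\perp$ has one free entry for each such pair.
Calling these entries $c_{ij}$, $c_j$ and $c_0$ for the three kinds of groups, we have
\begin{align*}
Z^\top EZ=\sum_{1\le i<j\le m}c_{ij}(f_if_j^\top+f_jf_i^\top)
+\sum_{j=1}^{m-1}c_j(\tilde h_j\tilde h_j^\top-h_0h_0^\top)
-c_0(f_0h_1^\top+h_1f_0^\top).
\end{align*}
Suppose that this matrix is positive semidefinite.
Its principal block on the coordinates $1,\ldots,m$ has trace zero, so all rows $1,\ldots,m$ of the matrix vanish.
For $2\le i\le m-1$, the difference between the diagonal entries $i$ and $i+1$ is $(c_{i-1}-c_i)(i-1)/i$.
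Hence $c_1=\cdots=c_{m-1}=c$ for some $c$.
On the coordinates $1,\ldots,m$, the matrix $\sum_{j=1}^{m-1}(h_jh_j^\top-h_0h_0^\top)=I_m-mh_0h_0^\top$ has all off-diagonal entries equal to $-1$, so $c_{ij}=c$ for all $i<j$.
The column of $f_0$ gives $c_0=c$.
Conversely, when all the free entries equal $c$, we have $Z^\top EZ=cf_0f_0^\top$.

Thus the matrices in Lemma~\ref{lem:lin} are the positive multiples of one block diagonal matrix, whose blocks have zero diagonal and all other entries equal to $1$.
Each block has one positive eigenvalue, and its other eigenvalues equal $-1$.
Therefore $p=\nu+m$ and $q=\ell\nu+m$.
Since $\nu>(\ell-2)m$, we have $\ell-1<q/p\le\ell$, and the index is $\ell$.

For $\ell=2$, we may take $m=3$ and a single block.
This gives a design with $n=9$ and $k=5$, and a graph with six missing edges, for which $e_\infty(\MQ)=1/2$.
\end{exam}

\section{Concluding remarks}\label{sec:5}
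We determined the worst-case matrix efficiency of BLEs whose working precision matrix is restricted to a convex set.
One integer, defined by inertia, gives its value at every bound on the signal-to-noise ratio.
For linear structures, this also gives the best efficiency available with each number of parameters.

Two questions are not settled here.
For nonsingular priors, Corollary~\ref{cor:pd} gives the exact value under a nondegeneracy condition, but in general only two-sided bounds.
For the trace ratio, we proved the lower bound for every structure, but the upper bound only in a special case.

\end{document}
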